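\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\bC}{\mathbb{C}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bZ}{\mathbb{Z}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\lambda}
\newcommand{\inc}{\subseteq}
\newcommand{\one}{\mathbf{1}}

\title{Embedding $\ell_2$ into $\ell_1$ via Fourier Columns\\ with Less Distortion than Random Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Any $n$ columns of the $m\times m$ discrete Fourier matrix define a linear map from $\ell_2^n(\bC)$ to $\ell_1^m(\bC)$. Golomb rulers give distortion at most $\sqrt2$ in the regime $m\asymp n^2$. This note examines the price of a smaller $m$, for $n\le m/6$, in terms of $\Delta=\ln(m)/\ln(m/n)$. Random Fourier columns typically have distortion at least $c\sqrt\Delta$, and columns of the Walsh matrix always do. The main result is that well-chosen Fourier columns pass below this barrier: if $n\le m\exp(-C\sqrt{\ln m})$, then some choice has distortion at most $C\sqrt\Delta\exp(-c\sqrt{\ln\Delta})$. It is obtained by randomly thinning a Behrend set. No choice goes below $c\Delta^{0.15}$, and the optimal exponent is left open. The gain over $\sqrt\Delta$ also enables a sieve which, for fixed $\eps\in(0,1/2]$ and large $n$, deterministically selects columns with $m\asymp_\eps n^{1+\eps}$ and distortion at most $\exp(C\ln^2(1/\eps))$.
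\end{abstract}

\section{Motivation from Golomb Rulers}

In his note on deterministic `$\ell_2$ to $\ell_1$' restricted isometries, Foucart \cite{Fou} relies on a particularly simple embedding of a Euclidean space. Given a set $S\inc\bZ_m$ of $n$ frequencies, it is the map
$$
F_S:x\in\bC^S\mapsto\sum_{s\in S}x_s\chi_s\in\bC^m,
\qquad \chi_s(j):=\exp(i2\pi js/m),\quad j\in\bZ_m .
$$
It is convenient to view $f=F_Sx$ as a function on $\bZ_m$ with Fourier coefficients $\widehat f(s)=x_s$. The support of $\widehat f$ is called the spectrum of $f$. The norms $\|f\|_{L_p}$ and the inner product $\langle f,g\rangle$ refer to the uniform probability on $\bZ_m$. Since $\|f\|_{L_1}\le\|f\|_{L_2}=\|x\|_2$, with equality for a single character, the distortion of $F_S:\ell_2^n\to\ell_1^m$ equals
$$
\gamma(S):=\max\bigg\{\frac{\|f\|_{L_2}}{\|f\|_{L_1}}:\ f\ne0\text{ has spectrum in }S\bigg\}.
$$
This quantity is unchanged by translating $S$ and does not increase when passing to a subset. For the Erd\H{o}s--Tur\'an Golomb ruler, \cite[Theorem 3]{Fou} gives $\gamma(S)\le\sqrt2$ with $m=6n^2-6n+1$, where $n$ is an odd prime. This quadratic dependence, unavoidable for Golomb rulers, is what turns $s^2$ into $s^4$ in the resulting embedding of $s$-sparse vectors.

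How far can $m$ be lowered while keeping a matrix of the form $F_S$, and at what cost in distortion? The relevant parameter is
$$
\Delta:=\frac{\ln m}{\ln(m/n)},
\qquad\text{so that }\Delta=1+\frac1\eps\text{ when }m=n^{1+\eps}.
$$
The classical results recalled in the next section suggest that the least distortion is about $\sqrt\Delta$ and that random frequencies are essentially best. The purpose of this note is to show that random frequencies are beaten by a factor exceeding every power of $\ln\Delta$. Precisely, for $2\le n\le m\exp(-C\sqrt{\ln m})$,
\begin{equation}\label{Summary}
c\,\Delta^{\alpha}\le\min_{|S|=n}\gamma(S)\le C\sqrt\Delta\,\exp\big(-c\sqrt{\ln\Delta}\,\big),
\qquad \alpha:=\log_2\frac{\pi}{2\sqrt2}=0.1514\ldots
\end{equation}
Here and below, $C$ and $c$ stand for positive absolute constants that may change at each occurrence. The upper bound is the main contribution. It is false for the Walsh system, so it separates the two classical systems of characters. Its range includes $m=n^{1+\eps}$ for every fixed $\eps>0$ and large $n$, but not $m\asymp n$.

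The plan is the following. Section~\ref{SecKnown} reviews earlier work and states the tools to be used. Section~\ref{SecLower} establishes the lower bounds. Section~\ref{SecEnergy} constructs the set of frequencies and counts additive quadruples in it. Section~\ref{SecMain} converts this count into the upper bound of \eqref{Summary}. Section~\ref{SecDet} derives a deterministic construction, with a larger distortion. Section~\ref{SecOut} records what remains open.

\section{Known Results on Embeddings by Characters}\label{SecKnown}

If the form of the matrix is unrestricted, then distortion $1+o(1)$ is achievable deterministically with $m=n^{1+o(1)}$, see \cite{Ind}. When the columns must be characters, the question belongs to the theory of $\Lambda(p)$ sets initiated by Rudin \cite{Rud}, from which the fourth-moment argument for Golomb rulers originates. The results closest to \eqref{Summary} are the following.
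\begin{itemize}
\item Bourgain \cite{Bou} showed that, for $p>2$, the $L_p$- and $L_2$-norms are equivalent on the span of about $m^{2/p}$ randomly selected characters (see \cite{BIK} for a recent proof). Thus, bounded distortion is possible whenever $\Delta$ is bounded.
\item Talagrand \cite{Tal} obtained distortion $C\sqrt{\ln m\ln\ln m}$ when $n$ is a small proportion of $m$. Gu\'edon, Mendelson, Pajor, and Tomczak-Jaegermann \cite{GMPT} treated arbitrary proportions. In these regimes, the bounds read $\sqrt\Delta$ times a power of $\ln\Delta$.
\item For the Walsh system, i.e., for the characters of $\bZ_2^d$, every selection has distortion at least $c\sqrt\Delta$. This is due to Bourgain, see the appendix of \cite{GMPT}. The upper bounds just mentioned hold for all uniformly bounded orthonormal systems, so their proofs cannot go below $\sqrt\Delta$.
\item The lossless Strichartz estimates of the recent preprint \cite{Dec} give bounded distortion for an explicit set, namely the lattice paraboloid $\{(t,\|t\|_2^2):t\in[0:q-1]^d\}$, placed in a product of cyclic groups of order $m\asymp_d n^{1+2/d}$. This set contains a $d$-dimensional cube, so the argument of Section~\ref{SecLower} shows that its distortion is at least exponential in $d\asymp\Delta$.
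\end{itemize}
I know of no earlier bound of order $o(\sqrt\Delta)$ for Fourier columns.

Three results of additive combinatorics will be used. For a nonempty finite subset $A$ of an abelian group, write
$$
r_A(h):=|\{(s,t)\in A^2:s-t=h\}|,\qquad
\cE(A):=\sum_h r_A(h)^2,\qquad
\kappa(A):=\frac{\cE(A)}{|A|^2}.
$$
One has $1\le\kappa(A)\le|A|$, and $\cE(A)=\|\sum_{s\in A}\chi_s\|_{L_4}^4$ when $A\inc\bZ_m$.
\begin{itemize}
\item[(T1)] (Balog--Szemer\'edi--Gowers, see \cite[Section 2.5]{TV}.) If $\cE(A)=|A|^3/K$, then some $A'\inc A$ satisfies $|A'|\ge(2K)^{-C}|A|$ and $|A'+A'|\le(2K)^C|A'|$.
\item[(T2)] (Pl\"unnecke, see \cite[Section 6.5]{TV}.) If $|A+A|\le K|A|$, then $|A+A+A|\le K^3|A|$.
\item[(T3)] (Gowers--Green--Manners--Tao \cite[Theorem 1.3]{GGMT}.) If $A\inc\bZ^d$ and $|A+A|\le K|A|$, then some affine subspace of dimension at most $C\ln(2K)$ contains at least $(2K)^{-C}|A|$ points of $A$. The constants do not depend on $d$.
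\end{itemize}
Several ideas are borrowed as well. Cubes are a known obstruction to the equivalence of norms on a set of characters \cite{FP}. Lemma~\ref{LemMerge} is a relative of the results of Schoen and Shkredov \cite{SS} on additive dimension. Describing a large configuration by a small random sample is the principle behind Maurey's empirical method and the container method \cite{BMS,ST}. Treating coefficients from the largest to the smallest goes back to \cite{Bou}.

\section{Lower bounds for embeddings of $\ell_2^n(\bC)$ into $\ell_1^m(\bC)$ by characters}\label{SecLower}

The definition of $\gamma(S)$ makes sense for a set $S$ of characters of any finite abelian group. Part (b) below is Bourgain's bound, which comes out of the same argument as part (a).

\begin{theorem}\label{ThmLower}
Let $2\le n\le m/6$.
\begin{itemize}
\item[{\rm(a)}] Every set $S$ of $n$ characters of an abelian group of order $m$ satisfies $\gamma(S)\ge(\Delta/2)^\alpha$.
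\item[{\rm(b)}] If this group is $\bZ_2^d$, then $\gamma(S)\ge(\Delta/2)^{1/2}$.
\item[{\rm(c)}] If $\Delta\ge2$ and each element of $\bZ_m$ is put in $S$ independently with probability $n/m$, then $\gamma(S)\ge(\Delta/12)^{1/2}$ with probability at least $1-\exp(-\sqrt m/(2\ln m))$.
\end{itemize}
\end{theorem}

\begin{proof}
If $|S|\ge2$, then some $h\ne0$ satisfies $r_S(h)\ge|S|^2/(2m)$. Each pair $(s,s+h)$ in $S$ meets at most two other such pairs, so one can select at least a third of them that are pairwise disjoint. This gives a nonempty set $S'$ with $|S'|\ge|S|^2/(6m)$ such that $S'$ and $S'+h$ are disjoint subsets of $S$. For $f$ with spectrum in $S'$ and $|\zeta|=1$, the function $f_\zeta=(1+\zeta\chi_h)f$ has spectrum in $S$ and obeys $\|f_\zeta\|_{L_2}=\sqrt2\|f\|_{L_2}$. The average of $\|f_\zeta\|_{L_1}$ over the unit circle is $(4/\pi)\|f\|_{L_1}$. Hence $\gamma(S)\ge2^\alpha\gamma(S')$. In $\bZ_2^d$, where $\chi_h$ takes the values $\pm1$, averaging over $\zeta=\pm1$ gives $\gamma(S)\ge\sqrt2\,\gamma(S')$ instead.

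After $k$ repetitions, the remaining set has at least $6m(n/(6m))^{2^k}\ge6m(n/m)^{2^{k+1}}$ elements, which is at least $6$ as long as $2^k\le\Delta/2$. The step can therefore be performed a number $k$ of times satisfying $2^k>\Delta/2$. This proves (a) and (b).

For (c), let $\ell=\lfloor\Delta/2\rfloor$, so that $\Delta/4\le\ell\le\ln m$. Each of $\lfloor m/\ell\rfloor$ disjoint intervals of length $\ell$ lies in $S$ with probability at least $m^{-1/2}$, independently of the others. So one of them does with the announced probability. With $b=\lceil\ell/2\rceil$, the Fej\'er kernel $f=|\chi_1+\cdots+\chi_b|^2/b$ has spectrum in an interval of length $\ell$, while $\|f\|_{L_1}=1$ and $\|f\|_{L_2}^2=(2b^2+1)/(3b)\ge\ell/3$.
\end{proof}

In particular, no matrix of characters combines bounded distortion with $m=n^{1+o(1)}$.

\section{Additive quadruples in a thinned Behrend set}\label{SecEnergy}

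The proof of (c) suggests removing arithmetic progressions before selecting at random. Throughout this section and the next one, $D$ is an integer with $D_0\le D\le\sqrt{\ln m}$, where $D_0$ is a sufficiently large absolute constant, and
$$
\delta:=m^{-1/D},\qquad T:=D^{25}.
$$
In view of $\ln(1/\delta)\ge\sqrt{\ln m}\ge D$, any fixed power of $D\ln m$ is smaller than any fixed positive power of $1/\delta$ when $D_0$ is large. This fact is used without further mention.

Recall Behrend's construction \cite{Beh}. With $d=\lceil\sqrt{\ln m}\,\rceil$ and $q=\lfloor(m/4)^{1/d}/2\rfloor$, choose the most frequent nonzero value of $\|t\|_2^2$ on $[0:q-1]^d$, and let $B$ consist of the integers $\sum_i t_i(2q)^{i-1}$ for which $t$ lies on the corresponding sphere. Then
\begin{equation}\label{SizeB}
B\inc[1,m/4),\qquad |B|\ge\frac{q^d-1}{dq^2}\ge m\exp\big(-C\sqrt{\ln m}\,\big).
\end{equation}
Adding two elements of $B$ causes neither a carry nor a reduction modulo $m$. A subset of $B$ thus has the same value of $\cE$ as the corresponding subset of the sphere. The first lemma bounds this value independently of the dimension of the sphere.

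\begin{lemma}\label{LemSphere}
Every nonempty $A\inc B\cup(-B)$ satisfies $\cE(A)\le C|A|^3\exp(-c\sqrt{\ln|A|})$.
\end{lemma}

\begin{proof}
By the triangle inequality in $L_4$, it is enough to consider a finite subset $A$ of $\bZ^d$ lying on a sphere. Write $\cE(A)=|A|^3/K$. By (T1) and (T2), there is $A'\inc A$ with $|A'|\ge|A|/M$, $|A'+A'|\le M|A'|$, and $|A'+A'+A'|\le M|A'|$, where $M=(2K)^C$. Let $n_j$ be the largest number of points of $A'$ in a $j$-dimensional affine subspace of $\bR^d$. The key observation is that
\begin{equation}\label{Slice}
n_j\le2Mn_{j-1},\qquad j\in[1:d].
\end{equation}
To see this, assume that $n_j\ge2$ and let $X=A'\cap V$ achieve $n_j$. The set $A'$ meets at least $|A'|/n_j$ translates of $V$. Picking one point of $A'$ in each of them produces that many disjoint translates of $X+X$ inside $A'+A'+A'$, so $|X+X|\le Mn_j$. Let $o$ be the orthogonal projection of the center of the sphere onto $V$. At most $n_j$ pairs $(x,y)\in X^2$ sum to $2o$, so some $z\ne2o$ is the sum of at least $(n_j-1)/M$ pairs. For these pairs, $\|x-o\|_2=\|y-o\|_2$ reads
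$$
2\langle x-o,z-2o\rangle=\|z-2o\|_2^2 ,
$$
which places $x$ in a fixed hyperplane of $V$. Hence $n_{j-1}\ge(n_j-1)/M$, and \eqref{Slice} follows.

By (T3), one has $n_j\ge(2K)^{-C}|A|$ for some $j\le C\ln(2K)$. Since $n_0=1$, \eqref{Slice} gives $n_j\le(2M)^j$. Thus $\ln|A|\le C\ln^2(2K)$, which is the required estimate.
\end{proof}

The set $B$ will be thinned so as to acquire two more properties. For the first one, say that $X$ \emph{generates} a set $Y\supseteq X$ if the elements of $Y\setminus X$ can be listed so that each of them equals $y_1+y_2-y_3$, with $y_1,y_2,y_3$ belonging to $X$ or listed earlier. For the second one, let $\tau_b$ be the nearest-point projection of $\bC$ onto the disk $\{|z|\le b\}$ and let $\psi_b(z):=z-\tau_b(z)$. Both maps are $1$-Lipschitz. Denote by $\cG_k$ the family of all functions of the form
$$
\tau_b(u)\,\tau_b(v)\,w\qquad\text{or}\qquad\psi_b(u)-\psi_b(v),
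$$
where $b\in[1:m]$ and each of $u,v,w$ has at most $k$ nonzero Fourier coefficients, all of modulus at most one. A set $A$ is called symmetric if $A=-A$.

\begin{lemma}\label{LemRandom}
There exists $S\inc B$ with $|S|\ge\delta|B|/2$ such that $\Sigma:=S\cup(-S)$ has the following properties.
\begin{itemize}
\item[{\rm(P1)}] If $1\le|X|\le D^{30}$ and $X$ generates $Y\inc\Sigma$, then $|Y|<12D|X|$.
\item[{\rm(P2)}] For every $k\in[1:m]$ and $g\in\cG_k$, there is a symmetric set $Z\inc\Sigma$ with $|Z|\le200Dk$ and
$$
\bigg(\sum_{s\in\Sigma\setminus Z}|\widehat g(s)|^2\bigg)^{1/2}\le\delta^{1/8}\big(\|g\|_{L_2}+1\big).
$$
\end{itemize}
\end{lemma}

\begin{proof}
Put each element of $B$ in $S$ independently with probability $\delta$. By Chebyshev's inequality, $|S|<\delta|B|/2$ has probability at most $4/(\delta|B|)\le1/4$.

If (P1) fails for a set of size $k$, then truncating the list shows that $\Sigma$ contains a set of size $\ell=12Dk$ generated by $k$ elements. There are at most $m^k\ell^{3\ell}\le m^k\delta^{-\ell/4}$ such sets in $\bZ_m$, and each lies in $\Sigma$ with probability at most $\delta^{\ell/2}$. As $m^k\delta^{\ell/4}=m^{-2k}$, (P1) fails with probability at most $\sum_{k\ge1}m^{-2k}\le1/4$.

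For (P2), first fix $k$ and an arbitrary function $g$ with $\|g\|_{L_2}=1$. For $s\in B$, set $\omega_s=|\widehat g(s)|^2+|\widehat g(-s)|^2$, so that $\sum_s\omega_s\le1$. Call $s$ heavy if $\omega_s>\sqrt\delta/k$ and light otherwise. There are at most $k/\sqrt\delta$ heavy elements, so $S$ contains at least $\ell=100Dk$ of them with probability at most
$$
\big(ek\sqrt\delta/\ell\big)^\ell\le\delta^{\ell/2}=m^{-50k}.
$$
Let $W$ be the sum of $k\omega_s/\sqrt\delta$ over the light elements of $S$. From $e^y\le1+2y$ on $[0,1]$, one gets $\bE e^W\le\exp(2k\sqrt\delta)\le m^k$, so $\bP[W\ge51k\ln m]\le m^{-50k}$. Outside these two events, let $Z$ consist of the heavy elements of $S$ and their negatives. Then $|Z|\le200Dk$ and
$$
\sum_{s\in\Sigma\setminus Z}|\widehat g(s)|^2\le51\sqrt\delta\ln m\le\delta^{1/4}.
$$
Now, in the definition of $\cG_k$, round the real and imaginary parts of all Fourier coefficients toward zero to multiples of $m^{-6}$. This changes $u,v,w$ by at most $2m^{-5}$ uniformly. Since they are bounded by $m$, it changes $g$ by at most $1/(2m)$ uniformly. There are at most $2m\cdot m^{42k}\le m^{44k}$ rounded functions. By homogeneity and a union bound, they all satisfy (P2) with right-hand side $\delta^{1/8}\|g\|_{L_2}$, except with probability at most $\sum_{k\ge1}2m^{-6k}\le1/4$. Undoing the rounding adds at most $1/m\le\delta^{1/8}$ to this right-hand side.
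\end{proof}

From now on, $S$ and $\Sigma$ are fixed as in Lemma~\ref{LemRandom}. The next lemma finds, inside a set with many additive quadruples, a comparable subset that has few generators. Given $X\inc A$, join $s,s'\in A$ by an edge when $s-s'\in X-X$, and call the connected components of this graph the \emph{$X$-classes} of $A$. If $Y$ is an $X$-class and $y\in Y$, then $X\cup\{y\}$ generates $X\cup Y$. Hence, by (P1),
\begin{equation}\label{ClassSize}
|Y|\le12D(|X|+1)\qquad\text{whenever }A\inc\Sigma\text{ and }|X|<D^{30}.
\end{equation}

\begin{lemma}\label{LemMerge}
Let $A$ be a symmetric set of size $a\ge1$ and let $K=a/\kappa(A)$. There exist $X\inc A$ with $|X|\le180K^{3/4}\log_2a$ and an $X$-class $Y$ with $\kappa(Y)\ge\kappa(A)/100$.
\end{lemma}

\begin{proof}
The set $X$ is built in rounds, starting from the empty set. Call a pair of elements of $A$ inner if they lie in the same $X$-class, and outer otherwise. Split $r_A=r_{\rm in}+r_{\rm out}$ accordingly and stop as soon as
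$$
I:=\sum_h r_{\rm in}(h)r_A(h)\ge\frac{\cE(A)}{10}.
$$
Since $r_{\rm in}=\sum_Yr_Y$, where $Y$ runs over the classes, the Cauchy--Schwarz inequality then gives $\sum_Y\sqrt{\cE(Y)}\ge\sqrt{\cE(A)}/10$. This reads $\sum_Y|Y|\sqrt{\kappa(Y)}\ge a\sqrt{\kappa(A)}/10$, so one of the classes is as required.

It suffices to show that, while $I<\cE(A)/10$, one can add at most $4K^{1/4}$ elements to $X$ so that at least $a/(45\sqrt K)$ elements of $A$ see their class at least double in size. Indeed, this happens at most $\log_2a$ times to each element, so there are at most $45\sqrt K\log_2a$ rounds.

Suppose first that $r_{\rm out}(h)\ge a/\sqrt K$ for some $h$. Add to $X$ two elements with difference $h$. In every outer pair with difference $h$, the class of one member at least doubles, and an element belongs to at most two such pairs. This settles the first case.

Suppose now that $r_{\rm out}(h)<a/\sqrt K$ for all $h$. Consider the $\cE(A)$ quadruples $(s,s',t,u)\in A^4$ with $s-s'=t-u$. Call such a quadruple good if the class of $s'$ is at least as large as that of $s$ and if the pairs $(s,s')$, $(s',u)$, $(s',-t)$ are all outer. The first condition holds for at least half of the quadruples. Since the relation also reads $s'-u=s-t$ and $s'-(-t)=s-(-u)$, each of the three pairs is inner for exactly $I$ quadruples. There are thus at least $\cE(A)/5=a^3/(5K)$ good quadruples.

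For $s\in A$, let $N_s\inc A^2$ be the set of $(t,u)$ occurring with $s$ in a good quadruple, and let $p_s=|N_s|/a^2$. Then $\sum_sp_s\ge a/(5K)$. The bound on $r_{\rm out}$ shows that each row and each column of $N_s$ has at most $a/\sqrt K$ elements. In particular, $p_s\le K^{-1/2}$. With $\ell=\lceil K^{1/4}\rceil\le2K^{1/4}$, add to $X$ independent uniform elements $t_1,\ldots,t_\ell,u_1,\ldots,u_\ell$ of $A$. The number $W_s$ of indices $(i,j)$ with $(t_i,u_j)\in N_s$ satisfies
$$
\bE W_s=\ell^2p_s,\qquad
\bE W_s^2\le\ell^2p_s\big(1+2\ell K^{-1/2}+\ell^2p_s\big)\le9\ell^2p_s .
$$
Therefore $\bP[W_s>0]\ge\sqrt K\,p_s/9$, and some outcome makes $W_s>0$ for at least $a/(45\sqrt K)$ elements $s$. The class of each of them merges with another class that is at least as large.
\end{proof}

The three lemmas combine into the following statement.

\begin{proposition}\label{PropEnergy}
There is an absolute constant $c_0>0$ such that $\kappa_0:=D\exp(-c_0\sqrt{\ln D})\ge1$ has the following properties for every nonempty $A\inc\Sigma$.
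\begin{itemize}
\item[{\rm(a)}] If $|A|\le T$, then $\kappa(A)\le\kappa_0$.
\item[{\rm(b)}] The set $H:=\{h:r_A(h)\ge D^{-8}|A|\}$ satisfies $|H|\le D^{17}$ and $\sum_{h\in H}r_A(h)^2\le\kappa_0|A|^2$.
\end{itemize}
\end{proposition}

\begin{proof}
For (a), note that $\kappa(Y\cup(-Y))\ge\kappa(Y)/4$ for any nonempty set $Y$. Let $A_0=A\cup(-A)$. Given $A_i$, apply Lemma~\ref{LemMerge} to it and put $A_{i+1}=Y\cup(-Y)\inc A_i$. With $K_i=|A_i|/\kappa(A_i)$, Lemma~\ref{LemMerge} and \eqref{ClassSize} yield
$$
\kappa(A_{i+1})\ge\kappa(A_i)/400,\qquad |A_{i+1}|\le CD\ln(D)\,K_i^{3/4}.
$$
Let $k$ be the least integer with $(3/4)^k\ln(2T)\le1$, so that $400^k\le(\ln D)^C$. Put
$$
\kappa_*:=\frac{\kappa(A)}{4\cdot400^k},\qquad
\Lambda:=\max\Big\{1,\frac{CD\ln D}{\kappa_*}\Big\}.
$$
If $\kappa_*\le\sqrt D$, there is nothing more to prove. Otherwise, observe that $K_{i+1}\le\Lambda K_i^{3/4}$ for $i<k$ and that $K_0\le2T$, whence $K_k\le e\Lambda^4$. But $|A_k|\ge\kappa(A_k)\ge\kappa_*>\sqrt D$, so Lemma~\ref{LemSphere} gives $K_k\ge c\exp(c\sqrt{\ln D})$. For large $D$, this forces $\Lambda\ge\exp(c\sqrt{\ln D})>1$. Consequently, $\kappa(A)\le D(\ln D)^C\exp(-c\sqrt{\ln D})$, which proves (a).

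For (b), let $H'\inc H$ have at most $D^{17}+1$ elements, and choose $X\inc A$ with $H'\inc X-X$ and $|X|\le2|H'|$. By \eqref{ClassSize}, every $X$-class $Y$ has at most $T$ elements. For $h\in H'$, one has $r_A(h)=\sum_Yr_Y(h)$. The triangle inequality and (a) then give
$$
\bigg(\sum_{h\in H'}r_A(h)^2\bigg)^{1/2}\le\sum_Y\sqrt{\cE(Y)}\le\sqrt{\kappa_0}\,|A| .
$$
It follows that $|H'|\le D^{16}\kappa_0\le D^{17}$. Hence $|H|\le D^{17}$, and one may take $H'=H$.
\end{proof}

\section{Embedding of $\ell_2^n(\bC)$ into $\ell_1^m(\bC)$ with distortion $o(\sqrt\Delta)$}\label{SecMain}

Here is the main result of the note.

\begin{theorem}\label{ThmMain}
There are absolute constants $C,c>0$ such that, whenever $2\le n\le m\exp(-C\sqrt{\ln m})$, some set $S\inc\bZ_m$ of size $n$ satisfies
$$
\frac{\exp(c\sqrt{\ln\Delta})}{C\sqrt\Delta}\,m\|x\|_2\le\|F_Sx\|_1\le m\|x\|_2
\qquad\text{for all }x\in\bC^S .
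$$
\end{theorem}

The route through the $\ell_4$-norm taken in \cite{Fou} is closed when $n\gg\sqrt m$, because the function $n^{-1/2}\sum_{s\in S}\chi_s$ has a fourth moment of at least $n^2/m$. A truncated fourth moment is used instead, at first for special functions. Call $f$ \emph{flat} if it is real-valued and if its spectrum lies in a nonempty symmetric set $A\inc\Sigma$ on which $|\widehat f|\le|A|^{-1/2}$. Such a function satisfies $\|f\|_{L_2}\le1$.

\begin{lemma}\label{LemFlat}
If $f$ is flat and $\Omega\inc\bZ_m$ has density $\mu=|\Omega|/m$, then
$$
\|f\one_\Omega\|_{L_2}^2\le C\sqrt{\kappa_0\mu}+1/D .
$$
\end{lemma}

\begin{proof}
Write $\tau=\tau_T$ and let $Q$ be the maximum of $\|f\tau(f)\|_{L_2}^2$ over all flat functions. Separating the points where $|f|\le T$ from the others shows that
\begin{equation}\label{Conc}
\|f\one_\Omega\|_{L_2}^2\le\sqrt{Q\mu}+Q/T^2
\qquad\text{for all flat $f$ and all $\Omega$ of density }\mu .
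\end{equation}
It is therefore enough to prove that $Q\le C\kappa_0$, and one may assume that $Q>\kappa_0$. Let $f$ achieve $Q$, let $A$ be its associated set, and put $a=|A|$ and $F=\tau(f)$. Since $Q\le\|f\|_{L_4}^4\le\kappa(A)$, Proposition~\ref{PropEnergy}(a) implies that $a>T$. The idea is to exploit the identity $Q=\langle F^2f,f\rangle$ after approximating $F^2f$ by a function to which (P2) applies. The error is measured in the seminorm
$$
\|g\|_A:=\frac1{\sqrt a}\sum_{s\in A}|\widehat g(s)|
\le\bigg(\sum_{s\in A}|\widehat g(s)|^2\bigg)^{1/2}\le\|g\|_{L_2}.
$$

\emph{Step 1: sampling.} Let $f_1,f_2,f_3$ be independent random functions, each obtained by keeping every Fourier coefficient of $f$ independently with probability $D^{-2}$ and multiplying the kept ones by $D^2$. They may be complex-valued. Write $f_i=f+\nu_i$. The coefficients $\widehat\nu_i(s)$, $s\in A$, are independent and centered, with
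\begin{equation}\label{Noise}
\bE|\widehat\nu_i(s)|\le\frac2{\sqrt a},\qquad
\bE|\widehat\nu_i(s)|^2\le\frac{D^2}{a},\qquad
|\widehat\nu_i(s)|\le\frac{D^2}{\sqrt a}.
\end{equation}
By Hoeffding's inequality, $V:=1+|\nu_1|+|\nu_2|+|\nu_3|$ satisfies $\bE V(j)^6\le CD^{12}$ at every point $j$. Define
$$
g:=\tau(f_1)\tau(f_2)f_3,\qquad g_0:=(F+\nu_1)(F+\nu_2)(f+\nu_3).
$$

\emph{Step 2: comparing $g_0$ with $F^2f$.} The difference $g_0-F^2f$ expands into seven terms. Let $H$ be as in Proposition~\ref{PropEnergy}(b).

Three terms have the form $w\nu_i$ with $w\in\{Ff,F^2\}$, so that $\|w\|_{L_2}^2\le Q$. Split $w=w'+w''$, where $w'$ has spectrum in $H$ and $w''$ has spectrum outside $H$. By \eqref{Noise} and Proposition~\ref{PropEnergy}(b),
\begin{align*}
\bE\|w'\nu_i\|_A&\le\frac2a\sum_{h\in H}|\widehat w(h)|\,r_A(h)\le2\sqrt{Q\kappa_0},\\
\bE\|w''\nu_i\|_A^2&\le\frac{D^2}a\sum_{h\notin H}|\widehat w(h)|^2r_A(h)\le D^{-6}Q .
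\end{align*}

The other four terms have the form $w\nu_i\nu_{i'}$ with $i\ne i'$, where $w\in\{f,F,\nu_3\}$ is independent of $(\nu_i,\nu_{i'})$ and $\bE\|w\|_{L_2}^2\le D^2$. For any $v\in\bZ_m$, the number of $(s,t,u)\in A^3$ with $s-t-u=v$ is
$$
\sum_{u\in A}r_A(v+u)\le D^{-8}a^2+|H|a\le2D^{-8}a^2 ,
$$
where $a>D^{25}$ was used. The random variables $\widehat\nu_i(t)\widehat\nu_{i'}(u)$, $(t,u)\in A^2$, are pairwise orthogonal, so
$$
\bE\|w\nu_i\nu_{i'}\|_A^2\le\frac{D^4}{a^2}\,\bE\sum_{s,t,u\in A}|\widehat w(s-t-u)|^2
\le2D^{-4}\,\bE\|w\|_{L_2}^2\le1 .
$$
Altogether, $\bE\|g_0-F^2f\|_A\le C\sqrt{Q\kappa_0}$.

\emph{Step 3: comparing $g$ with $g_0$.} These functions agree outside $\Omega_0:=\{|f|+V>T\}$, whose density $\mu_0$ obeys $\bE\mu_0\le CD^4/T^2=CD^{-46}$. Moreover, $|\tau(f_i)-F|\le|\nu_i|$ implies that
$$
|g-g_0|\le2(1+|F|)V^2|f_3|\le2(1+|F|)(1+|f|)V^3\le8(1+|Ff|)V^3 ,
$$
so $\bE\|g-g_0\|_{L_2}^2\le CD^{12}Q$. By Markov's inequality, one can fix an outcome for which each $f_i$ has at most $k:=\lceil30a/D^2\rceil$ nonzero Fourier coefficients and
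$$
\|g_0-F^2f\|_A\le C\sqrt{Q\kappa_0},\qquad\mu_0\le CD^{-46},\qquad\|g-g_0\|_{L_2}\le CD^6\sqrt Q .
$$
For this outcome,
\begin{equation}\label{Trunc}
\|g-g_0\|_A\le CQ/D .
\end{equation}
This is immediate if $Q\ge D^{14}$. If $Q<D^{14}$, write $\|g-g_0\|_A=\langle g-g_0,\phi\rangle$, where $\phi$ has spectrum in $A$ and $|\widehat\phi|\le a^{-1/2}$. The real and imaginary parts of $\phi$ are flat, so \eqref{Conc} gives $\|\phi\one_{\Omega_0}\|_{L_2}\le CD^{-8}$. Then \eqref{Trunc} follows from the Cauchy--Schwarz inequality on $\Omega_0$.

\emph{Step 4: conclusion.} The coefficients of the $f_i$ have modulus at most $D^2/\sqrt a\le1$, so $g\in\cG_k$. Also, $\|g\|_{L_2}\le T^2D^2$. Let $Z$ be given by (P2), noting that $|Z|\le200Dk\le a/64$, and let $f_Z$ be the part of $f$ with spectrum in $Z$. The function $8f_Z$ is flat. For real $y,z$, monotonicity gives $\tau(y)^2|y||z|\le\tau(y)^2y^2+\tau(z)^2z^2$, and hence $|\langle F^2f,8f_Z\rangle|\le2Q$. By (P2), one has $|\langle g,f-f_Z\rangle|\le\delta^{1/8}(T^2D^2+1)\le1$. Therefore
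\begin{align*}
Q&=\langle F^2f,f_Z\rangle+\langle F^2f-g,f-f_Z\rangle+\langle g,f-f_Z\rangle\\
&\le\frac Q4+\|F^2f-g\|_A+1\le\frac Q4+\frac{CQ}D+C\sqrt{Q\kappa_0}+1 .
\end{align*}
For large $D$, this yields $Q\le C\kappa_0$.
\end{proof}

A general function is a combination of about $\ln m$ flat ones, which is too many for the triangle inequality. Property (P2) will reduce their effective number to about $\ln D$.

\begin{proof}[Proof of Theorem~\ref{ThmMain}]
The first task is to show that the set $S$ of Lemma~\ref{LemRandom} satisfies
\begin{equation}\label{Goal}
\gamma(S)\le C(\ln D)^4\sqrt{\kappa_0}.
\end{equation}
Let $f$ be real-valued with spectrum in $\Sigma$ and $\|f\|_{L_2}=1$. Enumerate $S=\{s_1,s_2,\ldots\}$ so that $|\widehat f(s_k)|$ is nonincreasing. For $0\le i\le\log_2|S|$, let $f_i$ be the part of $f$ carried by the frequencies $\pm s_k$ with $2^i\le k<2^{i+1}$. Then $f_i$ is $\la_i$ times a flat function, where
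$$
\la_i:=2^{(i+1)/2}|\widehat f(s_{2^i})|,\qquad
\sum_i\la_i^2\le4\sum_k|\widehat f(s_k)|^2=2 .
$$
Put $J=\lceil3\log_2D\rceil$, $b=\lceil J^3\sqrt{\kappa_0}\,\rceil$, and $\psi=\psi_b$. Fix a residue class modulo $J$, restrict all indices $i,i'$ to this class, and set
$$
u:=\sum_if_i,\qquad u_i:=\sum_{i'<i}f_{i'},\qquad g_i:=\psi(u_i+f_i)-\psi(u_i).
$$
On the real line, $\psi^2$ vanishes on $[-b,b]$ and has the $2$-Lipschitz derivative $2\psi$. Thus, for $y,z\in\bR$,
$$
\psi(y+z)^2\le\psi(y)^2+2\psi(y)z+z^2\one_{\{|y|>b\text{ or }|y+z|>b\}} .
$$
Apply this with $y=u_i$ and $z=f_i$, average over $\bZ_m$, and sum over $i$. Since $\psi(u_i)=\sum_{i'<i}g_{i'}$, the result is
\begin{equation}\label{Telescope}
\|\psi(u)\|_{L_2}^2\le2\sum_{i'<i}|\langle g_{i'},f_i\rangle|+\sum_i\|f_i\one_{\Omega_i}\|_{L_2}^2 ,
\end{equation}
where $\Omega_i=\{|u_i|>b\}\cup\{|u_i+f_i|>b\}$ has density at most $2/b^2$. By Lemma~\ref{LemFlat}, the last sum is at most $C/J^3+2/D$.

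For the first sum, note that $g_{i'}\in\cG_k$ with $k=2^{i'+2}\le m$ and that $\|g_{i'}\|_{L_2}\le\la_{i'}$. Split $\langle g_{i'},f_i\rangle$ according to the set $Z$ of (P2), and use $|\widehat f_i|\le2^{-(i+1)/2}\la_i$ on $Z$. This gives
$$
|\langle g_{i'},f_i\rangle|\le20\sqrt D\,2^{-(i-i')/2}\la_i\la_{i'}+C\delta^{1/8}.
$$
Here $i-i'$ is a positive multiple of $J$, while $2^{-J/2}\le D^{-3/2}$ and $\sum_i\la_i\la_{i-\ell J}\le2$ for every $\ell\ge1$. The first sum in \eqref{Telescope} is thus at most $C/D+C\delta^{1/8}\ln^2m\le C/D$. For large $D$, one concludes that $\|\psi(u)\|_{L_2}\le1/(2J)$.

Now decompose $u=\tau_b(u)+\psi(u)$ and add up the $J$ residue classes. This writes $f$ as the sum of a function bounded by $Jb$ and a function of $L_2$-norm at most $1/2$. Hence
$$
1=\langle f,f\rangle\le Jb\|f\|_{L_1}+\frac12,\qquad\text{i.e.,}\qquad\|f\|_{L_1}\ge\frac1{2Jb}.
$$
If $\phi$ has spectrum in $S$, then $\operatorname{Re}\phi$ has spectrum in $\Sigma$ and $\|\operatorname{Re}\phi\|_{L_2}=\|\phi\|_{L_2}/\sqrt2$, because $S$ and $-S$ are disjoint. It follows that $\gamma(S)\le2\sqrt2\,Jb$, which proves \eqref{Goal}.

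It remains to choose $D$. If $m<\exp(D_0^2)$, the trivial bound $\gamma\le\sqrt n$ suffices. Otherwise, take $D=\max\{D_0,\lceil2\Delta\rceil\}$. When the constant in the assumption on $n$ is large, one has $D\le\sqrt{\ln m}$, and $\delta\ge\sqrt{n/m}$ together with \eqref{SizeB} gives $|S|\ge n$. By \eqref{Goal}, any $n$ elements of $S$ yield a distortion at most $C\sqrt\Delta\exp(-c\sqrt{\ln\Delta})$.
\end{proof}

\section{Deterministic embedding of $\ell_2^n(\bC)$ into $\ell_1^{c_\eps n^{1+\eps}}(\bC)$}\label{SecDet}

Theorem~\ref{ThmMain} is an existence statement. Its gain over $\sqrt\Delta$ nonetheless has an algorithmic consequence, because it lets one assemble a large set of frequencies from tiny ones found by exhaustive search. In view of \cite{Dec}, the point of the next theorem is not boundedness of the distortion, but its quasipolynomial rather than exponential growth in $1/\eps$.

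\begin{theorem}\label{ThmDet}
Fix $\eps\in(0,1/2]$. For $n$ large enough in terms of $\eps$, a deterministic algorithm running in time $n^{1+\eps+o(1)}$ outputs an integer $m\le c_\eps n^{1+\eps}$ and a set $S\inc\bZ_m$ of size $n$ with $\gamma(S)\le\exp(C\ln^2(1/\eps))$. Here $c_\eps$ depends only on $\eps$.
\end{theorem}

The assembling relies on the following local-to-global principle. It is in the spirit of Gallagher's larger sieve \cite{Gal} and of the expander codes of \cite{GLR}.

\begin{lemma}\label{LemSieve}
Let $S\inc[0:M-1]$ be nonempty, let $\Gamma\ge1$, and let $\cP$ be a nonempty finite set of primes. Assume that, for each $p\in\cP$, the image of $S$ in $\bZ_p$ has distortion at most $\Gamma$. Assume also that no integer in $[1,2\Gamma M]$ is divisible by more than $|\cP|/(4\Gamma^2)$ primes of $\cP$. Then $\gamma(S)\le2\Gamma$ in $\bZ_m$ for every $m\ge32\Gamma M$.
\end{lemma}

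\begin{proof}
Given $x\in\bC^S$ with $\|x\|_2=1$, consider $f(\theta)=\sum_{s\in S}x_se^{i2\pi s\theta}$ and $u=|f|$ on $\bR/\bZ$. For $p\in\cP$, the function $j\in\bZ_p\mapsto f(\theta+j/p)$ has spectrum in the image of $S$, so
$$
\bigg(\frac1p\sum_{j\in\bZ_p}u(\theta+j/p)\bigg)^2\ge\frac1{\Gamma^2}\cdot\frac1p\sum_{j\in\bZ_p}u(\theta+j/p)^2 .
$$
Integrating over $\theta$ gives $\sum_{h\in p\bZ}|\widehat u(h)|^2\ge\Gamma^{-2}$. The function $u$ is Lipschitz with $|u'|\le|f'|$ almost everywhere, so $\sum_hh^2|\widehat u(h)|^2\le M^2$. Averaging over $p\in\cP$ and separating $h=0$, $0<|h|\le2\Gamma M$, and $|h|>2\Gamma M$, one obtains
$$
\frac1{\Gamma^2}\le\widehat u(0)^2+\frac1{4\Gamma^2}+\frac1{4\Gamma^2},
\qquad\text{so}\qquad\int_0^1u\ge\frac1{\sqrt2\,\Gamma}.
$$
The average of $u$ over the points $j/m$ differs from this integral by at most $m^{-1}\int_0^1|u'|\le2\pi M/m\le1/(5\Gamma)$. It is therefore at least $1/(2\Gamma)$.
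\end{proof}

\begin{proof}[Proof of Theorem~\ref{ThmDet}]
By Theorem~\ref{ThmMain}, for a fixed integer $D\ge2$ and every large prime $p$, some subset of $\bZ_p$ of size $\lceil p^{1-1/D}\rceil$ has distortion at most $\Gamma/3$, where $\Gamma:=\lceil C\sqrt D\exp(-c\sqrt{\ln D})\rceil$. One can choose $D\le\exp(C\ln^2(1/\eps))$ so that
\begin{equation}\label{Budget}
9\Gamma^2/D\le\eps/2 .
\end{equation}
Let $M=\lceil n^{1+\eps}\rceil$ and $m=32\Gamma M$. Let $\cP$ consist of the $\lceil8\Gamma^2\ln M/\ln\ln M\rceil$ smallest primes exceeding $\ln M$. By Chebyshev's estimates, they are all $O_\eps(\ln M)$, so their product is at most $M^{9\Gamma^2}$ for large $M$. A positive integer $h\le2\Gamma M\le M^2$ is divisible by at most $2\ln M/\ln\ln M\le|\cP|/(4\Gamma^2)$ of them.

For each $p\in\cP$, run through the sets $U\inc\bZ_p$ of size $\lceil p^{1-1/D}\rceil$. Evaluate $\|F_Ux\|_{L_1}$ to within $1/(2\Gamma)$ for all $x$ in a $1/(2\Gamma)$-net of the unit sphere of $\bC^U$, obtained by normalizing a grid, and accept $U$ if all computed values are at least $2/\Gamma$. A set with distortion at most $\Gamma/3$ is accepted, and an accepted set has distortion at most $\Gamma$. Call the first accepted set $U_p$. This search takes time $\exp(O_\eps(p^{1-1/D}\ln p))=M^{o(1)}$.

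Starting from $[0:M-1]$, treat the primes of $\cP$ in turn. For each $p$, keep only the integers whose residues lie in a translate of $U_p$, chosen to keep as many as possible. By averaging, a proportion at least $p^{-1/D}$ is kept. This takes time $M^{1+o(1)}$ in total and leaves at least $M^{1-9\Gamma^2/D}\ge M^{1-\eps/2}\ge n$ integers. Lemma~\ref{LemSieve} applies to any $n$ of them.
\end{proof}

\begin{remark}
Condition \eqref{Budget} requires $\Gamma=o(\sqrt D)$, so randomly selected sets $U_p$ would not do, by Theorem~\ref{ThmLower}(c). Substituting the set of Theorem~\ref{ThmDet} for the Golomb ruler in \cite[Theorem 4]{Fou} preserves the form of that matrix and lowers the exponent of the sparsity from $4$ to $2+2\eps$, with a distortion depending only on $\eps$. The constants are far too large for practical use.
\end{remark}

\section{Outlook into the optimal exponent}\label{SecOut}

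The two sides of \eqref{Summary} do not match, and the saving over $\sqrt\Delta$ proved here is not a power of $\Delta$. It comes entirely from Lemma~\ref{LemSphere}, which is sharp up to the constants, since $\cE(B)\ge|B|^4/m$. Progress thus calls either for another ambient set or for an analysis of small subsets of spheres that goes beyond fourth moments. It would be interesting to know whether cubes are the only real obstruction, i.e., whether the least distortion at $m=n^{1+\eps}$, for large $n$, is $\eps^{-\alpha+o(1)}$ as $\eps\to0$. The proportional regime is not addressed by the above argument either, as Behrend sets are too sparse for it: can half of the columns of the Fourier matrix have distortion $o(\sqrt{\ln m})$?

\end{document}
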